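# Efficient Convergence to Rational Expectations in a Stationary Linear Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan (1990) showed that the players of a stationary linear game can learn its equilibrium by decentralized adjustment, under a condition on principal minors, and asked how small their losses along the way can be. This paper constructs two learning processes and proves a matching lower bound.

When past strategies are public, a forecasting process converges with probability one whenever an equilibrium exists. If the equilibrium is unique, player $i$ loses asymptotically $\lambda^i\log T$ over $T$ periods, for an explicit constant $\lambda^i$. For Gaussian shocks and almost all intercepts, these constants are optimal among convergent processes in which players respond optimally to their own current shocks. No player can lower his constant by deviating alone.

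When each player sees only his own mistakes, a second process converges, with losses $O(\log T)$, whenever the equilibrium is unique. With three or more players and Gaussian shocks, however, the optimal constants are then generically unattainable.

## 1. Introduction

The case for rational expectations rests on the claim that agents who do not know one another's characteristics can learn the equilibrium from experience. While they learn they make mistakes, and mistakes are costly. A theory of learning should therefore say both when the equilibrium can be learned and what learning must cost.

Jordan (1990) studied the first question in an $N$-person game whose best responses are linear, with intercepts $a$, slopes $B$, and privately observed shocks. His main theorem (Theorem 4.1) states that a decentralized adjustment process converges with probability one if all principal minors of $I-B$ are nonzero. It leaves room for improvement in three respects.

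*Scope:* The condition on minors excludes some games with a unique equilibrium, and all games with more than one.

*Information:* The players share a convergence test based on everyone's past strategies. Jordan reports that private tests can be used instead, under a strengthened condition on the minors.

*Efficiency:* The rate obtained is $t^{-1/3}$, which bounds cumulative losses only by a power of the horizon. Jordan lists the best rate, the meaning and attainability of Pareto efficient learning, and incentive compatibility as open problems.

Much of the later literature concerns whether convergence is possible at all when players do not know each other's payoffs. Hart and Mas-Colell (2003) and Toonsi and Shamma (2025) give impossibility theorems for classes of autonomous dynamics. Foster and Young (2006) and Germano and Lugosi (2007) obtain positive results for finite games by random search. Tatarenko and Wey Hacker (2025) obtain a rate of convergence in nonmonotone quadratic games by reducing the equilibrium problem to a convex program. Chu, Gao and Zhang (2026) prove convergence in linear-quadratic stochastic games under a stability condition, and find numerically that publishing aggregate output reduces the losses from learning.

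The work closest to this paper concerns a single decision maker. Lai and Robbins (1979) showed that the root of a regression function can be found at logarithmic cumulative cost, and Wei (1987) gave an asymptotically efficient multivariate procedure. Logarithmic lower bounds for prediction are due to Rissanen (1984); see also Ploberger and Phillips (2003). These results do not determine the cost of learning in a game. There, each unknown parameter is known to one of the players, who can use his strategy to signal it. He also sees exactly what the others have seen, and Schalkwijk and Kailath (1966) showed that with such feedback a real number can be transmitted through Gaussian noise with exponentially small error. A lower bound must allow for every signaling scheme of this kind.

This paper improves Jordan's theorem in all three respects. Let $v_j$ be the variance of player $j$'s shock, and put $\lambda^i=\sum_j (b^i_j)^2v_j$. We show that one process holds the loss of every player $i$ to $(\lambda^i+o(1))\log T$ in every game with a unique equilibrium. This is what player $i$ would lose by using a sample mean against opponents who were already in equilibrium.

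The converse results assume Gaussian shocks and hold for almost every $a$. They concern processes which, like Jordan's, respond optimally to the current shock. No convergent process of this kind can lower one player's constant unless another player's loss exceeds a power of $T$ infinitely often. All results are asymptotic, and the processes are offered as benchmarks rather than as descriptions of behavior.

Section 2 defines the game and the losses. Section 3 constructs a forecasting process which converges whenever an equilibrium exists (Theorem 3.2). Section 4 constructs a process which uses only each player's own mistakes and converges whenever the equilibrium is unique (Theorem 4.1). Both converge at the rate $(\log\log t/t)^{1/2}$. Section 5 contains the lower bound (Theorem 5.1). It also shows that all efficient processes make essentially the same mistakes (Theorem 5.3), that private observation generically precludes efficiency when $N\ge3$ (Theorem 5.4), and that unilateral deviations from the forecasting process gain nothing to first order (Theorem 5.5). Section 6 lists open problems. The proofs are in the appendix.

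## 2. Equilibrium and Losses

There are $N\ge2$ players. Player $i$ has characteristics $a^i\in\mathbb R$ and $b^i=(b^i_1,\dots,b^i_N)$, with $b^i_i=0$. In period $t$ he observes a shock $\varepsilon^i_t$, chooses $s^i_t\in\mathbb R$, and receives the payoff
$$-(s^i_t-a^i-b^is_t-\varepsilon^i_t)^2 .$$
The vectors $\varepsilon_t$ are i.i.d. Their components are independent, with mean zero and finite variances $v_j$.

Let $B$ be the matrix with rows $b^i$, and put $M=I-B$ and $V=\operatorname{diag}(v_1,\dots,v_N)$. The strategies $s^i=\sigma^{*i}+\varepsilon^i$ form a rational expectations (Bayesian-Nash) equilibrium if and only if
$$M\sigma^*=a. \tag{2.1}$$
We call such a $\sigma^*$ an equilibrium. There is exactly one if and only if $M$ is nonsingular.

A *learning process* is a family of measurable rules of the form
$$s^i_t=\sigma^i_t+\varepsilon^i_t,\qquad \sigma^i_t=F^i_t(a^i,b^i;\,s_1,\dots,s_{t-1};\,\rho). \tag{2.2}$$
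Here $\rho$ collects any randomizing devices. It is independent of the shocks, and its law does not depend on $a$. A player can recover his own past shocks from these data.

Optimal response to any forecast based on the past has the form (2.2), as do all the processes in Jordan (1990). The restriction matters for the lower bounds, since a player who cancelled his current shock could announce his characteristics without noise.

Player $i$'s *mistake* in period $t$ is $r^i_t=a^i+b^is_t-\sigma^i_t$, and his payoff is $-(r^i_t)^2$. We say that he *observes privately* if $\sigma^i_t$ depends only on $a^i$, $b^i$, $\rho$, and his own past mistakes and shocks. In vector form,
$$r_t=B\varepsilon_t-z_t,\qquad\text{where } z_t=M\sigma_t-a. \tag{2.3}$$
Given the past, player $i$'s expected payoff is $-\lambda^i-(z^i_t)^2$, where
$$\lambda^i=\operatorname{Var}(b^i\varepsilon_t)=\sum_j(b^i_j)^2v_j .$$
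In equilibrium it is $-\lambda^i$. His *loss* through period $T$ is therefore
$$L^i_T=\sum_{t\le T}(z^i_t)^2 .$$
By the martingale law (A.1) in the appendix, his realized shortfall from equilibrium play with the same shocks is almost surely $(1+o(1))L^i_T+O(1)$.

We write $\bar x_t=t^{-1}\sum_{\tau\le t}x_\tau$, with $\bar x_0=0$, and $\ell_t=(\log\log(t+2)/t)^{1/2}$. The unit vectors are $e_j$, a prime on a vector or matrix denotes its transpose, and $X^+$ is the Moore-Penrose inverse of $X$.

## 3. An Efficient Forecasting Process

Suppose that all players respond optimally to a common forecast $p_t$, so that $\sigma_t=a+Bp_t$. If $p_t$ depends only on past strategies, each player can compute it for himself. Jordan's forecasting rule is
$$p_{t+1}=\bar p_t+A(\bar s_t-\bar p_t),$$
with $A$ redrawn at random until the process is stable. For nonsingular $M$, the choice $A=M^{-1}$ would give $z_{t+1}=B\bar\varepsilon_t$, and hence an expected loss of $\lambda^i/t$ for player $i$.

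To approach this choice, we estimate $B$ from pairs of perturbed forecasts. The device is due to Venter (1967), and its cost was controlled by Lai and Robbins (1979) and Wei (1987). For nonsingular $M$, the construction below is an adaptation of their method. To cover singular $M$ as well, we use the ridge inverse
$$R(X,\kappa)=(X'X+\kappa I)^{-1}X',\qquad \kappa>0 .$$

**Efficient Forecasting:** Round $n$ consists of periods $2n-1$ and $2n$. Let $j(n)\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$, and put
$$\delta_n=n^{-1/2}(\log(n+1))^{-1/4},\qquad \kappa_n=(\log(n+1))^{-1/12}.$$
Fix $q_1\in\mathbb R^N$. Player $i$ sets $\sigma^i_t=a^i+b^ip_t$, where
$$p_{2n-1}=q_n+\delta_ne_{j(n)},\qquad p_{2n}=q_n-\delta_ne_{j(n)}. \tag{3.1}$$
After round $n$, let $\hat B_n$ be the matrix whose $j$th column is
$$\frac{\sum_m\delta_m(s_{2m-1}-s_{2m})}{2\sum_m\delta_m^2}. \tag{3.2}$$
The sums run over $m\le n$ with $j(m)=j$, and the column is zero if there is no such $m$. Then set
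$$A_n=R(I-\hat B_n,\kappa_n),\qquad q_{n+1}=\bar p_{2n}+A_n(\bar s_{2n}-\bar p_{2n}). \tag{3.3}$$

The following standard property of the ridge inverse is used here and in Section 4.

**Lemma 3.1:** For every square matrix $X$ there is a constant $C$ such that, for all $Y$ of the same size and all $\kappa>0$,
$$\|R(Y,\kappa)-X^+\|\le \|Y-X\|/\kappa+C\kappa .$$

**Theorem 3.2:** Suppose that an equilibrium exists, and let $\Pi$ be the orthogonal projection onto the range of $M$. Under Efficient Forecasting, with probability one:

(i) $\sigma_t-\sigma^*=O(\ell_t)$ for some equilibrium $\sigma^*$, which may depend on the path;

(ii) $z_t=B\Pi\bar\varepsilon_{t-1}+o(t^{-1/2})$;

(iii) $L^i_T/\log T\to\operatorname{Var}(b^i\Pi\varepsilon_1)$ for every $i$.

In particular, if $M$ is nonsingular, then $L^i_T/\log T\to\lambda^i$ for every $i$.

When $M$ is nonsingular, (ii) says that $\sigma_t-\sigma^*$ is within $o(t^{-1/2})$ of the sample mean $M^{-1}B\bar\varepsilon_{t-1}$. It therefore obeys the same central limit theorem and the same law of the iterated logarithm.

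## 4. A Private Strategy Adjustment Process

Now suppose that each player sees only his own mistakes. He also knows the date, the number of players, and his own index.

If all players hold their strategies fixed for a while, and each then adds his average mistake to his strategy, they perform a noisy step of the best response iteration $x\mapsto a+Bx$. This iteration may diverge. By the Cayley-Hamilton theorem, however, $\sigma^{*i}$ is a fixed affine combination of any $N+1$ successive values of player $i$'s own coordinate in the noiseless iteration. This is the principle of polynomial extrapolation (Cabay and Jackson (1976)), which Sundaram and Hadjicostis (2007) applied coordinate by coordinate to consensus problems. In the process below, each player learns suitable weights from his own noisy data.

**Private Extrapolation:** Time is divided into epochs $k=1,2,\dots$. Epoch $k$ consists of runs $j=0,\dots,N$. Each run consists of stages $l=1,\dots,N$, and each stage lasts $2^k$ periods.

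Player $i$ enters epoch $k$ with a base strategy $x^i_k$, where $x^i_1$ is arbitrary. He starts run $j$ from
$$x^i_k(j,0)=\begin{cases}x^i_k+2^{-k/2}&\text{if } j=i,\\ x^i_k&\text{otherwise.}\end{cases} \tag{4.1}$$
Throughout stage $l$ he plays $\sigma^i_t=x^i_k(j,l-1)$. He then sets
$$x^i_k(j,l)=x^i_k(j,l-1)+(\text{the average of } r^i_t\text{ over the stage}). \tag{4.2}$$
Let $y^i_k(j,l)=x^i_k(j,l)-x^i_k(j,0)$. At the end of the epoch he forms the $N\times N$ matrix $\hat H^i_k$ with entries
$$\hat H^i_k(j,l)=\frac1k\sum_{m\le k}2^{m/2}\big(y^i_m(0,l)-y^i_m(j,l)\big),\qquad 1\le j,l\le N, \tag{4.3}$$
and sets
$$c^i_k=R(\hat H^i_k,k^{-1/6})e_i,\qquad x^i_{k+1}=x^i_k+\sum_{l=1}^Nc^i_{k,l}\,y^i_k(0,l). \tag{4.4}$$

**Theorem 4.1:** Suppose that $M$ is nonsingular. Under Private Extrapolation, with probability one, $\sigma_t-\sigma^*=O(\ell_t)$ and $L^i_T=O(\log T)$ for every $i$.

Thus Jordan's conclusion holds, at a faster rate, without any condition on the proper principal minors and without public information, convergence tests, or randomization.

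Under private observation, nonsingularity cannot be weakened to the existence of an equilibrium. Consider the four-player game with equilibrium conditions
$$\sigma^1=\sigma^2,\qquad \sigma^2=\sigma^1,\qquad \sigma^3=a^3+\sigma^1+\sigma^4,\qquad \sigma^4=\sigma^3 .$$
Equilibria exist for every $a^3$, and all of them have $\sigma^1=-a^3$. But nothing that players 1 and 2 observe privately depends on $a^3$.

## 5. The Cost of Learning

Throughout this section $B$ and $V$ are fixed, and *the shocks are Gaussian with positive variances*. Because $B$ and $V$ are fixed, the rules (2.2) may depend on them. The bounds therefore apply even to players who know everything about the game except one another's intercepts.

"Almost every $a$" refers to Lebesgue measure. Some exceptions are unavoidable, since the constant process $\sigma_t=x$ has no losses when $a=Mx$.

**Theorem 5.1:** Consider any learning process. For almost every $a$, with probability one, if $\{\sigma_t\}$ is bounded then for every $i$
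$$L^i_T\ \ge\ \sum_j(b^i_j)^2v_j\,\log^+\!\frac{T}{1+L^j_T}\ -\ o(\log T). \tag{5.1}$$

The proof has two parts. If player $j$'s loss is small, the public history reveals $a^j$ accurately, and this requires a minimum amount of publicly unpredictable variation in $\sigma^j_t$. Next, the unpredictable variations of different players are asymptotically orthogonal along almost every path. Their costs to player $i$ must therefore add.

**Corollary 5.2:** For almost every $a$, with probability one, if $\{\sigma_t\}$ is bounded then the following hold.

(i) For all positive weights $\alpha_i$,
$$\liminf_{T}\ \sum_i\alpha_iL^i_T/\log T\ \ge\ \sum_i\alpha_i\lambda^i .$$

(ii) If $\liminf_T L^i_T/\log T<\lambda^i$, there are $j\ne i$ and $\gamma>0$ such that $L^j_T\ge T^\gamma$ infinitely often.

For nonsingular $M$, Efficient Forecasting attains the bound in (i) for all weights at once. Among bounded paths with logarithmic losses, the Pareto frontier of loss coefficients is thus the single point $(\lambda^1,\dots,\lambda^N)$. Part (i) also shows that, if $B\neq0$, convergence at the rate $o(t^{-1/2})$ has probability zero for almost every $a$.

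Call a path *efficient* if $\{\sigma_t\}$ is bounded and $L^i_T/\log T\to\lambda^i$ for every $i$. The next theorem says that an efficient path must reproduce the behavior found in Section 3.

**Theorem 5.3:** Consider any learning process. For almost every $a$, with probability one, if the path is efficient then
$$\sum_{t\le T}\|z_t-B\bar\varepsilon_{t-1}\|^2=o(\log T).$$

Efficiency therefore requires each player to track a particular combination of all past shocks. His own observations usually do not let him do so.

**Theorem 5.4:** Suppose that $M$ is nonsingular. Consider a learning process in which some player $i$ observes privately, and suppose that row $i$ of $M^{-1}$ is not a linear combination of $b^i$ and $e_i'$. Then for almost every $a$ the path is efficient with probability zero, and almost every bounded path satisfies
$$\limsup_T\ \sum_jL^j_T/\log T\ >\ \sum_j\lambda^j .$$

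For $N\ge3$ the row condition holds for almost every $B$. Its failure forces certain polynomials in $B$ to vanish, and they do not all vanish identically: for $i=1$, take $b^1_2=b^2_3=1$ and all other slopes zero. So public observation is not needed for the optimal order of the losses, but it generically improves the constant.

The last result concerns incentives, in the spirit of the learning equilibria of Brafman and Tennenholtz (2004). The forecasts (3.1)–(3.3) remain well defined when a player deviates. The deviator need not obey (2.2) or keep his strategies bounded.

**Theorem 5.5:** Suppose that every player other than $i$ follows Efficient Forecasting. Let $s^i_t$ be any measurable function of $a^i$, $\rho$, $\varepsilon^i_1,\dots,\varepsilon^i_t$ and $s_1,\dots,s_{t-1}$, and put $\sigma^i_t=s^i_t-\varepsilon^i_t$. Then for almost every $a$, with probability one,
$$\liminf_T L^i_T/\log T\ge\lambda^i .$$

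By Theorem 3.2, when the equilibrium is unique, player $i$ attains this bound by conforming.

## 6. Open Problems

*Private Observation:* Theorems 4.1 and 5.4 leave the best constants under private observation undetermined. The Pareto frontier may no longer be a single point.

*Finite Horizons:* The estimate of $B$ in Section 3 improves very slowly, and early losses may be large. No bound on expected losses at a given horizon is proved here.

*Other Shocks:* Theorem 3.2 holds for every distribution with the given variances, so the Gaussian distribution is least favorable. The optimal constants for other distributions are not determined here.

*Other Payoffs:* In Jordan's Cournot example, $L^i_T$ is proportional to the expected profit forgone by failing to respond optimally. A firm there can also gain by moving its rivals' outputs, so Corollary 5.2 and Theorem 5.5 do not rule out gains from collusion or leadership. Nonlinear best responses also remain to be treated.

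## Appendix

Constants $C$, and those implicit in $O(\cdot)$, may depend on the sample path. For a sequence $x$, write $[x]_T=\sum_{t\le T}\|x_t\|^2$, and call $x$ *negligible* if $[x]_T=o(\log T)$. By Minkowski's inequality, adding a negligible sequence does not change a finite limit of $[x]_T/\log T$.

We use four standard facts, the first three of which hold almost surely.

- *The law of the iterated logarithm:* $\bar\varepsilon_t=O(\ell_t)$.
- *Kolmogorov's criterion:* if $\xi_n$ are independent with mean zero, $c_n\uparrow\infty$, and $\sum E\|\xi_n\|^2/c_n^2<\infty$, then $\sum_{m\le n}\xi_m=o(c_n)$.
- *The martingale strong law* (see Lai and Wei (1982, Lemma 2)): if $\zeta_t$ are martingale differences with uniformly bounded conditional variances and $X_t$ is predictable, then
$$\sum_{t\le T}X_t\zeta_t=o([X]_T)+O(1). \tag{A.1}$$
- *Hardy's inequality:* $[\bar x]_T\le4[x]_T$.

The first lemma is classical (cf. Lai and Robbins (1979)).

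**Lemma A.1:** If $\beta_t$ are i.i.d. with mean zero and variance $v<\infty$, then $[\bar\beta]_T/\log T\to v$ almost surely.

**Proof:** Summing the increments of $t\bar\beta_t^2$ gives
$$\sum_{t\le T}(1-t^{-1})\bar\beta_{t-1}^2=\sum_{t\le T}\beta_t^2/t-T\bar\beta_T^2+2\sum_{t\le T}(1-t^{-1})\bar\beta_{t-1}\beta_t .$$
By the law of the iterated logarithm, the left side is $[\bar\beta]_T+O(1)$, and $T\bar\beta_T^2=o(\log T)$. The first sum on the right is $(v+o(1))\log T$, by the strong law and summation by parts. The last sum is $o([\bar\beta]_T)+O(1)$ by (A.1). ∎

**Proof of Lemma 3.1:** Put
$$J(X)=\begin{pmatrix}\sqrt\kappa\, I&-X'\\ X&\sqrt\kappa\, I\end{pmatrix}.$$
Then $J(X)'J(X)$ is block diagonal, with blocks $X'X+\kappa I$ and $XX'+\kappa I$. Hence $\|J(X)^{-1}\|\le\kappa^{-1/2}$, and the upper right block of $J(X)^{-1}$ is $R(X,\kappa)$. The identity
$$J(Y)^{-1}-J(X)^{-1}=J(Y)^{-1}\big(J(X)-J(Y)\big)J(X)^{-1}$$
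gives $\|R(Y,\kappa)-R(X,\kappa)\|\le\|Y-X\|/\kappa$.

Each positive singular value $d$ of $X$ satisfies $|d/(d^2+\kappa)-1/d|\le\kappa/d^3$. Thus $\|R(X,\kappa)-X^+\|\le C\kappa$. ∎

**Proof of Theorem 3.2:** By (3.1),
$$s_{2m-1}-s_{2m}=2\delta_mBe_{j(m)}+\varepsilon_{2m-1}-\varepsilon_{2m}.$$
So for $n\ge N$, column $j$ of $\hat B_n-B$ is $\sum\delta_m(\varepsilon_{2m-1}-\varepsilon_{2m})/(2\sum\delta_m^2)$, with sums as in (3.2). The denominator is of exact order $(\log n)^{1/2}$. The numerator is $o((\log n)^{1/3})$ by Kolmogorov's criterion, since $\sum\delta_m^2(\log(m+1))^{-2/3}<\infty$. Thus $\hat B_n-B=o((\log n)^{-1/6})$.

Lemma 3.1 now gives $A_n-M^+=O((\log n)^{-1/12})$. As $MM^+=\Pi$, we may write
$$MA_n=\Pi+\Gamma_n,\qquad \Gamma_n=O((\log n)^{-1/12}).$$

Put $f_n=a-Mq_n$. Because an equilibrium exists, $\Pi f_n=f_n$. Also $\bar p_{2n}=\bar q_n$ and $\bar s_{2n}-\bar p_{2n}=\bar f_n+\bar\varepsilon_{2n}$. Hence (3.3) yields
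$$f_{n+1}=\bar f_n-(\Pi+\Gamma_n)(\bar f_n+\bar\varepsilon_{2n})=-\Pi\bar\varepsilon_{2n}-\Gamma_n(\bar f_n+\bar\varepsilon_{2n}). \tag{A.2}$$
Let $S_n=\sum_{m\le n}\|f_m\|$. For large $n$ we have $\|\Gamma_n\|\le1/4$, so $S_{n+1}\le(1+\frac1{4n})S_n+C\ell_n$. Since $\prod_{k=m}^{n}(1+\frac1{4k})\le C(n/m)^{1/4}$,
$$S_n\le Cn^{1/4}\Big(1+\sum_{m\le n}m^{-1/4}\ell_m\Big)=O(n\ell_n).$$
Therefore $\bar f_n=O(\ell_n)$. Substituting this into (A.2) gives
$$f_{n+1}=-\Pi\bar\varepsilon_{2n}+o(n^{-1/2}). \tag{A.3}$$

The matrices $A_n$ are bounded, so $q_{n+1}-\bar q_n=O(\ell_n)$ and $\bar q_{n+1}-\bar q_n=O(\ell_n/n)$. Thus $\bar q_n$ has a limit $\sigma^*$, and $\bar q_n-\sigma^*=O(\ell_n)$. Since $\bar f_n\to0$, this limit is an equilibrium. It follows that $p_t-\sigma^*=O(\ell_t)$. As $\sigma_t-\sigma^*=B(p_t-\sigma^*)$, this proves (i).

If $t$ is in round $n+1$, then
$$z_t=-B(a-Mp_t)=-Bf_{n+1}+O(\delta_{n+1}).$$
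Finite variance implies $\varepsilon_t=o(t^{1/2})$, so $\bar\varepsilon_{t-1}-\bar\varepsilon_{2n}=o(t^{-1/2})$. Together with (A.3), this proves (ii). A sequence which is $o(t^{-1/2})$ is negligible, so (iii) follows from (ii) and Lemma A.1. ∎

**Proof of Theorem 4.1:** Let $\xi_k$ list the averages of $\varepsilon_t$ over the $N(N+1)$ stages of epoch $k$, each multiplied by $2^{k/2}$. The $\xi_k$ are independent, with mean zero and a common covariance matrix. The dates in epoch $k$ are of exact order $2^k$. We claim that almost surely
$$\bar\xi_k=o(k^{-1/3}),\qquad \xi_k=O((\log k)^{1/2}),\qquad [\xi]_n=O(n). \tag{A.4}$$
The first bound follows from Kolmogorov's criterion. The second follows from the law of the iterated logarithm at the endpoints of the stages.

For the third, replace $\varepsilon_t$ by $\tilde\varepsilon_t=\varepsilon_t1\{\|\varepsilon_t\|^2\le t\}$. By the Borel-Cantelli lemma this changes only finitely many terms. We have
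$$\|E\tilde\varepsilon_t\|\le t^{-1/2}\operatorname{tr}V,\qquad E\|\tilde\varepsilon_t\|^2\le\operatorname{tr}V,\qquad E\|\tilde\varepsilon_t\|^4\le t\operatorname{tr}V .$$
The corresponding vectors $\tilde\xi_k$ therefore have bounded fourth moments. Kolmogorov's criterion, applied to $\|\tilde\xi_k\|^2-E\|\tilde\xi_k\|^2$, gives the third bound.

By (4.2), $x_k(j,l)$ equals $a+Bx_k(j,l-1)$ plus $B$ times the average shock in the stage. Hence
$$x_k(j,l)-\sigma^*=B^l\big(x_k(j,0)-\sigma^*\big)+2^{-k/2}W_{jl}\,\xi_k, \tag{A.5}$$
where the matrices $W_{jl}$ depend only on $B$.

Let $H^i$ be the matrix whose $(j,l)$ entry is the $(i,j)$ entry of $I-B^l$. By (4.1), (4.3) and (A.5), $\hat H^i_k-H^i$ is a fixed linear function of $\bar\xi_k$. Lemma 3.1 and (A.4) give $c^i_k\to(H^i)^+e_i$.

Let $\chi(x)=\sum_{l=0}^N\chi_lx^l$ be the characteristic polynomial of $B$. Since $\chi(B)=0$,
$$\sum_{l=1}^N\chi_l(I-B^l)=\chi(1)I,\qquad \chi(1)=\det M\ne0 .$$
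Row $i$ of this identity shows that $e_i$ lies in the range of $H^i$. Consequently $H^ic^i_k\to e_i$.

By (4.4) and (A.5),
$$x^i_{k+1}-\sigma^{*i}=(e_i-H^ic^i_k)'(x_k-\sigma^*)+O(2^{-k/2}\|\xi_k\|).$$
Thus $U_k=2^{k/2}\|x_k-\sigma^*\|$ satisfies $U_{k+1}\le\frac12U_k+C\|\xi_k\|$ for large $k$. By (A.4), $U_k=O((\log k)^{1/2})$ and $[U]_n=O(n)$.

Finally, (4.1) and (A.5) show that throughout epoch $k$
$$\|\sigma_t-\sigma^*\|\le C2^{-k/2}(1+U_k+\|\xi_k\|).$$
This is $O(\ell_t)$. It also bounds the loss in epoch $k$ by $C(1+U_k^2+\|\xi_k\|^2)$. The loss in the first $n$ epochs is therefore $O(n)$, so $L^i_T=O(\log T)$. ∎

The results of Section 5 rest on two further lemmas. The first is a likelihood ratio bound of the Rissanen type, which allows the signal to depend on the past.

**Lemma A.2:** Let $\theta$ be uniform on $[-K,K]$, let $\omega$ be a random element, and let $\zeta_t$ be i.i.d. $N(0,v)$ with $v>0$, all independent. Let $y_t=\mu_t+\zeta_t$, where $\mu_t$ is a function of $(\theta,\omega,y_1,\dots,y_{t-1})$. Let $m_t$ be a function of $(\omega,y_1,\dots,y_{t-1})$, and let $\hat\theta_t$ be a function of $(\omega,y_1,\dots,y_t)$. Put $d_T=|\hat\theta_T-\theta|+1/T$. Then almost surely, as $T\to\infty$ through powers of 2,
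$$[\mu-m]_T\ge2v\log(1/d_T)-o(\log T).$$

**Proof:** Let $P$ be the true law. Let $Q$ give $(\theta,\omega)$ the same law, but make $y_t$ conditionally $N(m_t,v)$. Under $Q$, $\theta$ is independent of $(\omega,y_1,y_2,\dots)$. With $w=\mu-m$, the density of $P$ with respect to $Q$ through period $T$ is
$$\Lambda_T=\exp\Big(\frac{[w]_T}{2v}+\frac1v\sum_{t\le T}w_t\zeta_t\Big).$$
For $T=2^k$ and integers $0\le l\le k$,
$$P\big(\Lambda_T\le2^lk^{-3},\ |\hat\theta_T-\theta|\le2^{-l}\big)\le2^lk^{-3}\,Q\big(|\hat\theta_T-\theta|\le2^{-l}\big)\le\frac1{Kk^3}.$$
These bounds are summable over $k$ and $l\le k$, so almost surely only finitely many of the events occur.

If $d_T\le1$, choose $l\le k$ with $2^{-l-1}<d_T\le2^{-l}$. For large $k$ we obtain
$$\log\Lambda_T\ge\log(1/d_T)-\log(2k^3).$$
By (A.1), $\log\Lambda_T\le(1+\eta)[w]_T/(2v)+O(1)$ for every $\eta>0$. Since $\log(1/d_T)\le\log T$, the claim follows. For $d_T>1$ it is trivial. ∎

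We now make a reduction for Theorems 5.1 and 5.3. By Fubini's theorem we may fix the value of $\rho$. Given an integer $K\geq 1$, modify each rule in (2.2) by moving $\sigma^i_t$ to the nearest point of $[-K,K]$. This changes no path on which $\sigma_t$ stays in $[-K,K]^N$. Taking a union over $K$ and using Fubini's theorem again, it suffices to prove the almost sure statements under the following assumption.

> (∗) The rules are nonrandom and bounded by $K$, and $a$ is uniform on $[-K,K]^N$, independently of the shocks.

Under (∗), define
$$m_t=E(\sigma_t\mid s_1,\dots,s_{t-1}),\qquad w_t=\sigma_t-m_t .$$
Write $a^{-j}$ for the intercepts of the players other than $j$. The next lemma is the orthogonality property mentioned in Section 5. Skouras and Dawid (1998) use a related martingale comparison for point predictors.

**Lemma A.3:** Assume (∗). Let $X_t$ be a real function of $(a^{-j},s_1,\dots,s_{t-1})$, and let $c\in\mathbb R$. Then almost surely, for every $\eta\in(0,1)$,
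$$[X+cw^j]_T\ge(1-\eta)[X]_T+c^2[w^j]_T-O(1).$$

**Proof:** Given $s_1,\dots,s_{t-1}$, the density of $a$ on the cube is proportional to
$$\prod_{k=1}^N\prod_{\tau<t}\exp\big(-(s^k_\tau-\sigma^k_\tau)^2/2v_k\big).$$
For a fixed history, the $k$th factor depends on $a$ only through $a^k$. The intercepts are therefore conditionally independent, and
$$E(s^j_t\mid a^{-j},s_1,\dots,s_{t-1})=m^j_t .$$
So $s^j_t-m^j_t$ is a martingale difference for the filtration generated by $a^{-j}$ and the strategies, with conditional variance at most $K^2+v_j$. Also, $\varepsilon^j_t$ is a martingale difference for the filtration generated by $a$ and the shocks.

The sequence $X_t$ is predictable for both filtrations, and
$$w^j_t=(s^j_t-m^j_t)-\varepsilon^j_t .$$
Two applications of (A.1) give $\sum_{t\le T}X_tw^j_t=o([X]_T)+O(1)$. Now expand the square. ∎

**Proof of Theorem 5.1:** Assume (∗), and put $x_t=\sigma_t-a-Bm_t$. Then
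$$z_t=x_t-Bw_t, \tag{A.6}$$
and $x^i_t$ is a function of $(a^i,s_1,\dots,s_{t-1})$.

Build $z^i$ from $x^i$ by adding the terms $-b^i_jw^j$, $j\ne i$, one at a time. The partial sum to which the $j$th term is added is a function of $a^{-j}$ and past strategies. Repeated use of Lemma A.3 therefore gives, for every $\eta\in(0,1)$,
$$L^i_T\ge(1-\eta)^{N-1}\Big([x^i]_T+\sum_j(b^i_j)^2[w^j]_T\Big)-O(1). \tag{A.7}$$

Next fix $j$. Apply Lemma A.2 with $\theta=a^j$, $y_t=s^j_t$, $\mu_t=\sigma^j_t$, and with $\omega$ consisting of $a^{-j}$ and all shocks of the other players. By induction, $s_t$ is a function of $(\omega,y_1,\dots,y_t)$. So the predictor $m^j_t$ and the estimate $\hat\theta_T=(M\bar s_T)^j$ are admissible. We have
$$\hat\theta_T-a^j=\bar z^j_T+(M\bar\varepsilon_T)^j,\qquad |\bar z^j_T|\le(L^j_T/T)^{1/2}.$$
Thus $d_T^2\le C(1+L^j_T)(\log T)/T$ for large $T$. Since $[w^j]_T\ge0$, the lemma gives
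$$[w^j]_T\ge v_j\log^+\!\frac T{1+L^j_T}-o(\log T) \tag{A.8}$$
along powers of 2. Both $[w^j]_T$ and $L^j_T$ are nondecreasing, so (A.8) extends to all $T$. Substitute (A.8) into (A.7), and let $\eta\downarrow0$. ∎

**Proof of Corollary 5.2:** For (i), we may assume that the lower limit is finite. Along a subsequence attaining it, every $L^j_T$ is $O(\log T)$. On that subsequence, (5.1) gives $L^i_T\ge(\lambda^i-o(1))\log T$ for each $i$.

If the conclusion of (ii) fails, then $\log(1+L^j_T)=o(\log T)$ for all $j\ne i$. Since $b^i_i=0$, (5.1) then gives $\liminf L^i_T/\log T\ge\lambda^i$. ∎

**Proof of Theorem 5.3:** Assume (∗), and consider an efficient path. By (A.8),
$$[w^j]_T\ge(v_j-o(1))\log T\quad\text{for every } j. \tag{A.9}$$
Then (A.7) shows that $x$ is negligible.

Define a second public predictor of $\sigma_t$ by $\tilde m_t=Bm_t+\bar s_{t-1}-B\bar m_{t-1}$. Since $s_t-Bm_t=a+x_t+\varepsilon_t$, we have for $t\ge2$
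$$\sigma_t-\tilde m_t=x_t-\bar x_{t-1}-\bar\varepsilon_{t-1}. \tag{A.10}$$
By Hardy's inequality, $\bar x$ is negligible. Lemma A.1 therefore gives $[\sigma^j-\tilde m^j]_T/\log T\to v_j$.

On the other hand, Lemma A.3 with $X=m^j-\tilde m^j$ gives
$$[\sigma^j-\tilde m^j]_T\ge\tfrac12[m^j-\tilde m^j]_T+[w^j]_T-O(1).$$
In view of (A.9), $m-\tilde m$ is negligible. By (A.10), $w_t+\bar\varepsilon_{t-1}$ is negligible. By (A.6), so is $z_t-B\bar\varepsilon_{t-1}$. ∎

The last two proofs use a decomposition of the shocks. For a player $i$ with $\lambda^i>0$, put
$$\beta_t=b^i\varepsilon_t,\qquad h=V(b^i)'/\lambda^i,\qquad \varepsilon^\circ_t=\varepsilon_t-\beta_th. \tag{A.11}$$
Then $b^ih=1$ and $h^i=0$. The sequences $\{\beta_t\}$ and $\{\varepsilon^\circ_t\}$ are jointly Gaussian and uncorrelated, hence independent. The $i$th coordinate of $\varepsilon^\circ_t$ is $\varepsilon^i_t$.

**Proof of Theorem 5.4:** Fix $\rho$, and fix an $a$ for which the conclusion of Theorem 5.3 holds. The hypothesis implies $b^i\ne0$, since otherwise row $i$ of $M^{-1}$ would be $e_i'$. So (A.11) applies.

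Let $g$ be row $i$ of $M^{-1}B=M^{-1}-I$. Regress $g\varepsilon_t$ on $\beta_t$ and $\varepsilon^i_t$:
$$g\varepsilon_t=c_1\beta_t+c_2\varepsilon^i_t+\zeta_t .$$
The residual $\zeta_t$ is independent of $(\beta_t,\varepsilon^i_t)$, and by hypothesis it has variance $\nu>0$. Being uncorrelated with $\beta_t$, it is a linear function of $\varepsilon^\circ_t$. We show that on an efficient path, player $i$ can estimate certain functions of the $\zeta_t$ more accurately than his observations permit.

*Step 1: the estimates.* Put
$$D_t=\sigma^i_{t+1}-c_1\sum_{\tau\le t}r^i_\tau/\tau-c_2\bar\varepsilon^i_t .$$
This is a function of player $i$'s own mistakes and shocks through period $t$. On an efficient path, Theorem 5.3 and the identity $\sigma_t-\sigma^*=M^{-1}z_t$ show that
$$f_t=z^i_t-\bar\beta_{t-1}\qquad\text{and}\qquad \tilde f_t=\sigma^i_{t+1}-\sigma^{*i}-g\bar\varepsilon_t$$
are negligible. By (2.3), $r^i_t/t=\bar\beta_t-\bar\beta_{t-1}-f_t/t$. Hence
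$$D_t=\sigma^{*i}+\bar\zeta_t+\tilde f_t+c_1\Phi_t,\qquad\text{where }\Phi_t=\sum_{\tau\le t}f_\tau/\tau .$$

Let $I_k=\{t:2^k\le t<2^{k+1}\}$. For any sequence $X$, define
$$\Delta_kX=2^{k/2}\big(\text{average of }X\text{ over }I_{k+1}-\text{average of }X\text{ over }I_k\big).$$
The Cauchy-Schwarz inequality gives
$$(\Delta_k\tilde f)^2\le2\sum_{t\in I_k\cup I_{k+1}}\tilde f_t^2,\qquad (\Delta_k\Phi)^2\le3\sum_{t\in I_k\cup I_{k+1}}f_t^2 .$$
On an efficient path we therefore have
$$Z_n:=\sum_{k=1}^n(\Delta_kD-\Delta_k\bar\zeta)^2=o(n). \tag{A.12}$$

*Step 2: a reference measure.* Let $\omega=\{\varepsilon^\circ_t\}$. Since $\beta_t=r^i_t+z^i_t$, induction shows that $z^i_t$ is a function of $(\omega,r^i_1,\dots,r^i_{t-1})$. Given these variables, $r^i_t$ is $N(-z^i_t,\lambda^i)$ under the true law $P$.

Let $Q$ give $\omega$ the same law, but make the $r^i_t$ i.i.d. $N(0,\lambda^i)$ and independent of $\omega$. The density of $P$ with respect to $Q$ through period $T$ is
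$$\Lambda_T=\exp\Big(\frac{L^i_T}{2\lambda^i}-\frac1{\lambda^i}\sum_{t\le T}z^i_t\beta_t\Big).$$
By (A.1), on an efficient path
$$\Lambda_T=T^{1/2+o(1)}. \tag{A.13}$$

*Step 3: accurate estimates are unlikely.* Under $Q$, the sequence $D$ is independent of the sequence $\zeta$. The variables $\Delta_l\bar\zeta$ with $l<k$ involve only those $\zeta_\tau$ with $\tau<2^{k+1}$. For each of the $2^k$ dates $2^{k+1}\le\tau<3\cdot2^k$, the coefficient of $\zeta_\tau$ in $\Delta_k\bar\zeta$ is
$$2^{k/2}\,2^{-k-1}\sum_{t=\tau}^{2^{k+2}-1}\frac1t\ \ge\ 2^{-k/2-3}.$$
So, given its predecessors, $\Delta_k\bar\zeta$ is Gaussian with variance at least $\nu/64$. The joint density of $(\Delta_k\bar\zeta)_{k\le n}$ is thus at most $(2\pi\nu/64)^{-n/2}$.

A ball of radius $(\eta n)^{1/2}$ in $\mathbb R^n$ has volume at most $(2\pi e\eta)^{n/2}$. Conditioning on $D$ gives
$$Q(Z_n\le\eta n)\le(64e\eta/\nu)^{n/2}.$$
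With $T=2^{n+2}$, the variable $Z_n$ is a function of $(\omega,r^i_1,\dots,r^i_T)$. Hence
$$P(Z_n\le\eta n,\ \Lambda_T\le T)\le2^{n+2}(64e\eta/\nu)^{n/2}.$$
For $\eta<\nu/(256e)$ this is summable, so almost surely only finitely many of these events occur. By (A.12) and (A.13), all but finitely many occur on almost every efficient path. Efficient paths therefore have probability zero.

Finally, suppose that a bounded path has $\limsup\sum_jL^j_T/\log T\le\sum_j\lambda^j$. Then every loss is $O(\log T)$, and (5.1) gives $\liminf L^j_T/\log T\ge\lambda^j$ for all $j$. The path is therefore efficient. This proves the second assertion. ∎

**Proof of Theorem 5.5:** We may assume that $\lambda^i>0$, and fix $\rho$. Using (A.11), write $a=a^\circ+\theta h$, where $\theta=b^ia$ and $b^ia^\circ=0$. By Fubini's theorem it suffices to fix $a^\circ$ and take $\theta$ uniform on $[-K,K]$.

Put $\omega=\{\varepsilon^\circ_t\}$ and $y_t=\theta+\beta_t$. Then
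$$a+\varepsilon_t=a^\circ+\varepsilon^\circ_t+y_th .$$
Moreover, $a^i$ does not depend on $\theta$, and $\varepsilon^i_t$ is a function of $\omega$. Each player $j\ne i$ chooses $s^j_t=a^j+\varepsilon^j_t+b^jp_t$. By induction, $p_t$ and $\sigma^i_t$ are functions of $(\omega,y_1,\dots,y_{t-1})$. The same is then true of
$$m_t=\sigma^i_t-a^i-b^iBp_t .$$
Since $b^i_i=0$, we have $b^i\sigma_t=\theta+b^iBp_t$, and so $z^i_t=m_t-\theta$.

Apply Lemma A.2 with $\mu_t=\theta$, $v=\lambda^i$ and $\hat\theta_T=\bar y_T$. Here $d_T=O(\ell_T)$, so $L^i_T\ge(\lambda^i-o(1))\log T$ along powers of 2. By monotonicity the bound holds for all $T$. ∎
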